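\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{Algorithm}[theorem]{Algorithm}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\amin}{argmin}
\DeclareMathOperator{\ep}{EP}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}

\title{A Short Convergence Proof for Regularized Extragradient Methods on Hadamard Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharma, Gautam and Reich proved that two regularized extragradient methods converge to a solution of a monotone equilibrium problem on a Hadamard manifold. We give a short, self-contained proof. In both methods the second step returns the point produced by the first, and one metric inequality then yields convergence, the error bound and a sharp linear rate. The existence of the iterates and of a solution, previously obtained through a KKM lemma, is derived from a least-squares problem on a Euclidean simplex. Squared parameters with a divergent sum suffice for convergence.
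\end{abstract}

\section{Introduction}

Equilibrium problems give a common form to convex minimization, variational inequalities and Nash games \cite{BO}. Given a nonempty, closed and geodesically convex subset $C$ of a Hadamard manifold $\M$ and a bifunction $F\colon C\times C\to\R$, one seeks
\begin{equation}\label{EP}
x^*\in C\quad\text{with}\quad F(x^*,y)\ge0\ \text{ for all }y\in C.
\end{equation}
The set of solutions is denoted by $\ep(F,C)$.

Colao et al.\ \cite{Colao} studied \eqref{EP} by means of a resolvent, and two other resolvents were proposed later. One regularizes $F$ by the squared distance; see Kimura and Kishi \cite{KK} and Bento et al.\ \cite{BCSS}. The other uses a Busemann function and is due to Bento, Cruz Neto and Melo \cite{BCM}. The corresponding proximal point methods are analysed in \cite{BCSS,BCLMS}.

In 2025, Sharma, Gautam and Reich \cite{SGR} followed each of these two resolvents by a proximal step. Their main result \cite[Theorems 11 and 13]{SGR} is that both of the resulting methods converge to a solution, provided that the parameters are bounded away from zero. For each method, the proof uses a subdifferential sum rule, the optimality conditions of both steps and two triangle comparisons.

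That proof also needs the resolvents and a solution to exist. These facts are quoted from \cite{BCSS,BCM,BCLMS}, and the existence theory of \cite{BCM} rests on a Knaster--Kuratowski--Mazurkiewicz (KKM) lemma for Hadamard manifolds. KKM lemmas likewise underlie the existence results in \cite{KK} and in the recent papers \cite{SR,DP}. Kohsaka \cite{Koh} avoids them in the case of saddle functions, by first proving Sion's minimax theorem in Hadamard spaces.

We prove the theorem of \cite{SGR}, existence included, from textbook properties of the distance function. The simplifications are as follows.
\begin{enumerate}[label=(\roman*)]
\item The second step of either method does not move the point. This was computed for one flat example in \cite[Example 2]{SGR}; it holds in general. The two methods can therefore be treated at once, without subdifferential calculus.
\item Existence needs no KKM lemma, fixed point theorem or minimax theorem. It comes from minimizing a sum of squares over a Euclidean simplex. This also simplifies the proof that one would get by combining (i) with the proximal point theory cited above.
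\item The inequality that proves (i) also gives convergence whenever $\sum\lambda_n^2=\infty$, the error bound of \cite{SGR}, and the best possible linear rate.
\end{enumerate}

The underlying ideas are classical in linear spaces. Solving a finite monotone system by a matrix game goes back to Minty \cite{Minty70}, and our sum of squares is the one that Brown and von Neumann \cite{BvN} used for symmetric games. Theorem~\ref{exist} uses Minty's segment argument \cite{Minty62} and Browder--Tikhonov regularization \cite{Browder}. Once (i) is known, the convergence argument is the usual one for proximal points \cite{Rock,BL,Bacak13}, and the condition $\sum\lambda_n^2=\infty$ is that of Br\'ezis and Lions \cite{BL}.

\section{Preliminaries}

The geometric facts in this paragraph can be found in \cite{Sakai,Bacak}. A Hadamard manifold is a complete, simply connected, finite-dimensional Riemannian manifold of nonpositive sectional curvature. Its closed bounded subsets are compact. Any two points $z,y$ are joined by a unique geodesic $\gamma(z,y;\cdot)\colon[0,1]\to\M$, and $\|\exp_z^{-1}y\|=d(z,y)$. Convexity always means convexity along these geodesics. When $z$ and $y$ are fixed we write $z_t=\gamma(z,y;t)$. For every $x\in\M$,
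\begin{equation}\label{CN}
d^2(z_t,x)\le(1-t)\,d^2(z,x)+t\,d^2(y,x)-t(1-t)\,d^2(z,y).
\end{equation}
The function $d(\cdot,x)$ is convex, and $\frac12d^2(\cdot,x)$ is smooth with gradient $-\exp_z^{-1}x$ at $z$.

Throughout, $C\subset\M$ is nonempty, closed and convex. The hypotheses on $F$ are those of \cite{SGR}.

\begin{assumption}\leavevmode
\begin{enumerate}[label=(A\arabic*)]
\item $F(x,x)=0$ and $F(x,y)+F(y,x)\le0$ for all $x,y\in C$.
\item Each $F(x,\cdot)$ is convex and subdifferentiable on $C$.
\item Each $F(\cdot,y)$ is upper semicontinuous on $C$.
\item If $\{u_k\}\subset C$ and the distance from $u_k$ to a fixed point tends to infinity, then some $y\in C$ satisfies $F(u_k,y)\le0$ for all large $k$.
\end{enumerate}
\end{assumption}

Subdifferentiability means that for $x,z\in C$ there is $v\in T_z\M$ with $F(x,y)\ge F(x,z)+\langle v,\exp_z^{-1}y\rangle$ for all $y\in C$. We use only the consequence
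\begin{equation}\label{lower}
F(x,y)\ge F(x,z)-\|v\|\,d(z,y)\quad\text{for all }y\in C,
\end{equation}
which shows in particular that $F(x,\cdot)$ is lower semicontinuous.

For $z\ne x$, let $\gamma_{z,x}$ be the unit-speed ray from $z$ through $x$. Its Busemann function is
\[
b_{z,x}(y)=\lim_{s\to\infty}\bigl[d(y,\gamma_{z,x}(s))-s\bigr].
\]
The expression in brackets is nonincreasing in $s$, by the triangle inequality. The product $d(z,x)b_{z,x}$ is taken to be $0$ when $z=x$.

\begin{definition}[\cite{KK,BCSS,BCM}]
For $x\in C$ and $\lambda>0$, put
\begin{equation}\label{G}
G(z,y)=\lambda F(z,y)+\tfrac12\bigl(d^2(y,x)-d^2(z,x)\bigr).
\end{equation}
The distance resolvent and the Busemann resolvent are, respectively,
\begin{align*}
K_\lambda(x)&=\{z\in C: G(z,y)\ge0\text{ for all }y\in C\},\\
J_\lambda(x)&=\{z\in C: \lambda F(z,y)+d(z,x)b_{z,x}(y)\ge0\text{ for all }y\in C\}.
\end{align*}
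\end{definition}

If $F$ satisfies (A1)--(A3), then $G$ satisfies (A1) and (A3), and each $G(z,\cdot)$ is convex and lower semicontinuous.

The two resolvents coincide. In \cite{SGR} this is deduced after both are known to exist. We check it directly, so that a single existence proof will suffice. The first inclusion is the estimate of \cite[Remark 7]{SGR}.

\begin{proposition}\label{same}
Under \textup{(A1)} and \textup{(A2)}, $J_\lambda(x)=K_\lambda(x)$ for all $x\in C$ and $\lambda>0$.
\end{proposition}

\begin{proof}
Let $z,y\in C$ and $r=d(z,x)$. The inclusion $J_\lambda(x)\subset K_\lambda(x)$ follows from
\[
r\,b_{z,x}(y)\le r\bigl(d(y,x)-r\bigr)\le\tfrac12\bigl(d^2(y,x)-r^2\bigr).
\]
Conversely, let $z\in K_\lambda(x)$ and $s>0$. Put $g=\lambda F(z,\cdot)+r\,[d(\cdot,\gamma_{z,x}(s))-s]$, where the second term is $0$ if $r=0$. At $z$, that term has value $0$ and gradient $-\exp_z^{-1}x$, as does $\frac12(d^2(\cdot,x)-r^2)$. Since $g$ is convex and $g(z)=0$,
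\[
t\,g(y)\ge g(z_t)=G(z,z_t)+o(t)\ge o(t)\quad\text{as }t\downarrow0.
\]
Thus $g(y)\ge0$, and letting $s\to\infty$ gives $z\in J_\lambda(x)$.
\end{proof}

The next lemma takes the place of the KKM lemma.

\begin{lemma}\label{finite}
Let $G\colon C\times C\to\R$ satisfy \textup{(A1)} and be convex in its second argument. For any $y_1,\dots,y_m\in C$ there is $z\in C$ with $G(y_i,z)\le0$ for all $i$.
\end{lemma}

\begin{proof}
Let $A$ be the matrix with entries $a_{ij}=G(y_i,y_j)$. By (A1), $w^{\mathsf T}Aw\le0$ whenever $w\ge0$. Let $\mu$ minimize the $C^1$ function $\frac12\|(A\mu)^+\|^2$ over the probability vectors in $\R^m$, where ${}^+$ is the componentwise positive part. Put $w=(A\mu)^+$. If $w\neq0$, then $\nu=w/\sum_iw_i$ is a probability vector, and the derivative at $\mu$ in the direction $\nu-\mu$ is
\[
w^{\mathsf T}A\nu-w^{\mathsf T}A\mu\le-\|w\|^2<0.
\]
This contradicts minimality, so $A\mu\le0$.

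Relabel the points so that $\mu_1>0$, and put $\sigma_j=\mu_1+\dots+\mu_j$. Define $q_1=y_1$ and $q_j=\gamma(q_{j-1},y_j;\mu_j/\sigma_j)$ for $2\le j\le m$. By convexity,
\[
\sigma_jG(y_i,q_j)\le\sigma_{j-1}G(y_i,q_{j-1})+\mu_ja_{ij}.
\]
Hence $z=q_m$ satisfies $G(y_i,z)\le(A\mu)_i\le0$ for all $i$.
\end{proof}

\begin{theorem}\label{exist}
Suppose that \textup{(A1)--(A3)} hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $K_\lambda(x)\ne\emptyset$ for all $x\in C$ and $\lambda>0$.
\item If \textup{(A4)} also holds, then $\ep(F,C)\ne\emptyset$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) With $G$ as in \eqref{G}, the sets $S_y=\{z\in C:G(y,z)\le0\}$, $y\in C$, are closed. By Lemma~\ref{finite}, any finitely many of them intersect. The set $S_x$ is compact, because \eqref{lower} gives $G(x,z)\ge\frac12d^2(z,x)-\lambda\|v\|d(z,x)$ for a fixed $v\in T_x\M$. So some $z$ belongs to every $S_y$. For $y\in C$ and $0<t<1$, we have $z\in S_{z_t}$ and therefore
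\[
0=G(z_t,z_t)\le(1-t)G(z_t,z)+tG(z_t,y)\le tG(z_t,y).
\]
Thus $G(z_t,y)\ge0$, and upper semicontinuity gives $G(z,y)\ge0$ as $t\downarrow0$.

(ii) Fix $x\in C$ and choose $u_k\in K_k(x)$ for $k=1,2,\dots$, so that
\begin{equation}\label{path}
d^2(u_k,x)\le d^2(y,x)+2kF(u_k,y)\quad\text{for all }y\in C.
\end{equation}
If $d(u_k,x)\to\infty$, then the point $y$ given by (A4) violates \eqref{path} for large $k$. Hence a subsequence of $\{u_k\}$ converges to some $p\in C$. By \eqref{path}, $F(u_k,y)\ge-d^2(y,x)/(2k)$, so (A3) gives $F(p,y)\ge0$ for all $y\in C$.
\end{proof}

\section{Convergence of the regularized extragradient methods}

We state the two methods \cite[Algorithms 8 and 9]{SGR} together.

\begin{Algorithm}\label{alg}\leavevmode\\
\textbf{Initialization:} Take $x_0\in C$ and positive numbers $\lambda_0,\lambda_1,\dots$.\\
\textbf{Iterative steps:} For $n\ge0$, take $y_n\in J_{\lambda_n}(x_n)$ (Busemann method) or $y_n\in K_{\lambda_n}(x_n)$ (distance method), and set
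\[
x_{n+1}=\amin_{y\in C}\Bigl\{F(y_n,y)+\frac1{2\lambda_n}d^2(x_n,y)\Bigr\}.
\]
\end{Algorithm}

We write $s_n=d(x_n,y_n)$. All the remaining results come from the following lemma.

\begin{lemma}\label{key}
Under \textup{(A1)--(A3)}, both methods are well defined and generate the same, uniquely determined iterates. Moreover, $x_{n+1}=y_n$, and for all $y\in C$,
\begin{align}
2\lambda_nF(x_{n+1},y)&\ge d^2(x_{n+1},y)+s_n^2-d^2(x_n,y)\label{key1}\\
&\ge-2s_n\,d(x_{n+1},y).\label{key2}
\end{align}
\end{lemma}

\begin{proof}
Given $x_n$, both methods choose $z=y_n$ from the nonempty set $K_{\lambda_n}(x_n)$, by Proposition~\ref{same} and Theorem~\ref{exist}. Let $G$ be as in \eqref{G} with $x=x_n$ and $\lambda=\lambda_n$. For $y\in C$, the convexity of $F(z,\cdot)$ and \eqref{CN} give
\[
0\le G(z,z_t)\le tG(z,y)-\tfrac12t(1-t)\,d^2(z,y).
\]
Divide by $t$ and let $t\downarrow0$ to obtain
\begin{equation}\label{growth}
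G(z,y)\ge\tfrac12d^2(z,y)\quad\text{for all }y\in C.
\end{equation}
Any other choice $z'$ satisfies $d^2(z,z')\le G(z,z')+G(z',z)\le0$, so $y_n$ is unique. Since $G(z,z)=0$, \eqref{growth} also shows that $z$ is the unique minimizer of $G(z,\cdot)$. Up to a positive factor and an additive constant, this is the function minimized by $x_{n+1}$. Hence $x_{n+1}=y_n$, and \eqref{growth} becomes \eqref{key1}. Finally, \eqref{key2} follows from $d(x_n,y)\le s_n+d(x_{n+1},y)$.
\end{proof}

\begin{theorem}\label{main}
Let $C$ be a nonempty, closed and convex subset of a Hadamard manifold, and let $F$ satisfy \textup{(A1)--(A4)}. Suppose that $\sum_n\lambda_n^2=\infty$, as is the case when $\lambda_n\ge\lambda>0$. Then the sequence $\{x_n\}$ generated by either method in Algorithm~\ref{alg} converges to a point of $\ep(F,C)$.
\end{theorem}

\begin{proof}
By Theorem~\ref{exist}, $\ep(F,C)\neq\emptyset$. Every $p\in\ep(F,C)$ satisfies $F(x_{n+1},p)\le-F(p,x_{n+1})\le0$, so \eqref{key1} gives
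\begin{equation}\label{fejer}
d^2(x_{n+1},p)+s_n^2\le d^2(x_n,p).
\end{equation}
Thus $\{x_n\}$ is bounded and $\sum s_n^2<\infty$. Since $\sum\lambda_n^2=\infty$, there is a subsequence along which $s_n/\lambda_n\to0$ and $x_{n+1}$ tends to some $\bar x\in C$. By \eqref{key2},
\[
F(x_{n+1},y)\ge-\frac{s_n}{\lambda_n}\,d(x_{n+1},y)\quad\text{for all }y\in C,
\]
so (A3) gives $\bar x\in\ep(F,C)$. Now \eqref{fejer} applies with $p=\bar x$. The sequence $d(x_n,\bar x)$ is nonincreasing and has a subsequence tending to $0$. Hence $x_n\to\bar x$.
\end{proof}

\begin{remark}
The identity $x_{n+1}=y_n$ concerns exact iterates, as do the theorems of \cite{SGR}. When the first subproblem is solved only approximately, as in the experiments of that paper, the second step can move the point.
\end{remark}

\section{Error bounds and linear convergence}

In this section $F$ satisfies (A1)--(A4) and is $\beta$-strongly pseudomonotone for some $\beta>0$, that is, $F(x,y)\ge0$ implies $F(y,x)\le-\beta d^2(x,y)$. Two solutions $p,q$ satisfy $0\le F(q,p)\le-\beta d^2(p,q)$, so there is exactly one solution $x^*$. Put $e_n=d(x_n,x^*)$.

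\begin{theorem}\label{rate}
For either method, any positive parameters and all $n\ge0$,
\[
e_n\le\Bigl(1+\frac1{\beta\lambda_n}\Bigr)d(x_n,y_n)
\qquad\text{and}\qquad
e_{n+1}\le\frac{e_n}{1+\beta\lambda_n}.
\]
In particular, if $\lambda_n\ge\lambda>0$ for all $n$, then $e_n\le(1+\beta\lambda)^{-n}e_0$.
\end{theorem}

\begin{proof}
We have $F(x_{n+1},x^*)\le-\beta e_{n+1}^2$. With $y=x^*$, inequality \eqref{key2} therefore gives $\beta\lambda_ne_{n+1}\le s_n$. The first bound follows from $e_n\le s_n+e_{n+1}$. For the second, \eqref{key1} gives
\[
e_n^2\ge(1+2\beta\lambda_n)e_{n+1}^2+s_n^2\ge(1+\beta\lambda_n)^2e_{n+1}^2.\qedhere
\]
\end{proof}

\begin{remark}
The first bound is the error bound of \cite[Section 4]{SGR}. The rate obtained there is $\sqrt{1-\min\{1/2,\tau\}}$, where $\tau=\beta\lambda$. The rate $1/(1+\tau)$ is strictly smaller. Indeed, for $\tau\le1/2$ we have $(1+\tau)^2(1-\tau)=1+\tau(1-\tau-\tau^2)>1$, and for $\tau\ge1/2$ we have $1/(1+\tau)\le2/3<1/\sqrt2$.
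\end{remark}

\section{Examples}

Two standard examples show that the parameter condition and the constants above cannot be improved. Let $\M=C=\mathbb C$ be the Euclidean plane. Fix $c\ne0$ with $\operatorname{Re}c\ge0$, and put $F(x,y)=\langle cx,y-x\rangle$, using the real inner product. Then
\[
F(x,y)+F(y,x)=-(\operatorname{Re}c)\,|x-y|^2
\qquad\text{and}\qquad F(x,0)\le0.
\]
So (A1)--(A4) hold. The only solution is $0$, and the iterates satisfy $x_{n+1}=x_n/(1+c\lambda_n)$.

\begin{example}
For $c=i$ we get $|x_n|^2=|x_0|^2\prod_{k<n}(1+\lambda_k^2)^{-1}$. If $x_0\ne0$, the iterates converge to the solution exactly when $\sum\lambda_n^2=\infty$.
\end{example}

\begin{example}
For $c=\beta>0$, the bifunction is $\beta$-strongly pseudomonotone, and both bounds in Theorem~\ref{rate} are equalities. The case $\beta=1$ is the planar case of \cite[Example 2]{SGR} in logarithmic coordinates.
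\end{example}

\section{Conclusion}

When their subproblems are solved exactly, the two methods of \cite{SGR} are one proximal point method. The iterates and a solution exist by the elementary Lemma~\ref{finite} and compactness. The convergence theorem, the error bound and the sharp linear rate then follow from the single inequality \eqref{growth}.

\end{document}
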